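\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{lma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem*{Mthm}{Main Theorem}
\newtheorem*{Rthm}{Representation Theorem}
\newtheorem*{cor}{Corollary}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\vspace{3mm}\noindent\textbf{Step #1:}}

\begin{document}

\title{Equilibrium price sets of large economies\\
with an infinite dimensional commodity space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Jang and Lee showed that a large production economy with non-convex, price dependent preferences has a competitive equilibrium if its space of agents is saturated. We keep their other assumptions and fix any infinite dimensional ordered separable Banach space whose positive cone has an interior point. For every complete probability space of agents, we determine which sets of normalized prices occur as equilibrium price sets. They are the non-empty weak* compact sets if the space is saturated, all weak* compact sets if saturation fails only because of atoms, and all analytic sets otherwise. On an atomless space that is not saturated, all analytic sets arise from a single distribution of agents' characteristics. For analytic subsets of a given compact set of strictly positive prices, this holds with price independent preferences. It follows that the economies on the Lebesgue interval that have an equilibrium do not form a Borel set.

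\vspace{4mm}
\noindent\textbf{JEL Classification Numbers:} C62, D51.

\vspace{4mm}
\noindent\textbf{Keywords:} Equilibrium price set, Saturated measure space, Price dependent preferences, Distribution of characteristics, Analytic set
\end{abstract}

\section{Introduction}

Our aim is to find out how far the existence theorem of Jang and Lee \cite{jl} can be improved, either by asking less of the space of agents or by saying more about the set of equilibrium prices. We do so by describing all possible equilibrium price sets, for each space of agents and each infinite dimensional commodity space in their model.

Aumann \cite{aumann} showed that an atomless population makes convex preferences unnecessary when there are finitely many commodities, and Greenberg et al.\ \cite{gsw} allowed the preferences to depend on prices. In an ordered separable Banach space, Khan and Yannelis \cite{ky} obtained equilibria with convex preferences. Podczeck \cite{pod97} removed convexity by requiring many agents of every type, and Lee \cite{lee} and Khan and Sagara \cite{ks16} removed it by requiring a saturated space of agents. Jang and Lee \cite{jl} added production and price dependent preferences, again under saturation.

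Several negative results are known. Tourky and Yannelis \cite{ty} and Podczeck \cite{pod01} constructed atomless economies without equilibria, using non-separable commodity spaces. Saturation is necessary for the convexity theorems on which the existence proofs rest \cite{ks13,pod08,sy}, and for the existence of pure equilibria in large games with uncountable compact action spaces \cite{keislersun}. Recently He et al.\ \cite{hswy} proved that a relative form of this richness is necessary and sufficient for existence in economies with finitely many commodities and consumption externalities. These results show that equilibria can be absent. They do not describe the sets of equilibria that can occur.

With finitely many commodities, two classical results provide such a description. Mas-Colell \cite{mc} showed that every non-empty compact set of strictly positive prices is the equilibrium price set of an exchange economy. By the work of Kannai \cite{kannai} and Hart et al.\ \cite{hhk}, the equilibrium prices of an atomless exchange economy depend only on the distribution of agents' characteristics.

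In the model of \cite{jl}, we find that the equilibrium price sets are exactly the non-empty compact sets when the space of agents is saturated. If its atomless part is not saturated, they are exactly the analytic sets. Thus the equilibrium price set can be empty, countable and dense, the complement of one point, or not Borel. Moreover, there is one distribution of characteristics for which every price is an equilibrium price on a saturated space, while on the Lebesgue interval any analytic set is obtained by a suitable assignment of the characteristics to agents. No type needs to be assigned to more than two agents. Inside a compact set of strictly positive prices, the same can be done with price independent preferences. In particular, saturation cannot be weakened in the theorem of \cite{jl}, and on the Lebesgue interval no Borel condition on the economy is necessary and sufficient for existence.

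The proofs borrow three ideas. Walsh functions are used as in Lyapunov's example of a vector measure with non-convex range; see \cite[Chapter IX]{du}. Our price independent consumers are a multivalued version of those in Debreu's decomposition of excess demand \cite{debreu}. The upper bounds use the enlarged demand sets of Podczeck \cite{pod97}. The new ingredient is a system of market clearing conditions that can be solved only by following an infinite branch of a tree, where the tree is determined by which types are held by more than one agent.

Section 2 collects notation and known facts, and Section 3 recalls the model. Section 4 states the results and proves the lemmas. The two theorems are proved in Sections 5 and 6, and Section 7 contains some remarks.

\section{Notation and Definitions}

Let \(\N=\{1,2,\dots\}\), and let \(\N^{<\N}\) be the set of finite sequences in \(\N\), including the empty sequence \(\emptyset\). We write \(ui\) for the sequence \(u\) followed by \(i\), and \(s|k\) for the first \(k\) terms of \(s\). The Cantor space is \(2^\N\). Lebesgue measure on \(I=[0,1)\) is denoted by \(\lambda\). The Walsh functions \(\omega_0=1,\omega_1,\omega_2,\dots\) take the values \(\pm1\) and form an orthonormal basis of \(L^2(\lambda)\). The unit vectors of \(\ell_2\) are \(\epsilon_n\), and for \(r>1\) we put
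\[
Q_r=\{h\in\ell_2: |h_n|\le r^{-n}\text{ for all }n\in\N\}.
\]
This set is convex and norm compact, and its elements have norm at most \((r^2-1)^{-1/2}\).

All probability spaces \((T,\mathcal T,\mu)\) are complete, and vector integrals are Bochner integrals. The \emph{atomless part} of \(T\) is what remains after its countably many atoms are removed.

\begin{Def}
A finite measure space is \emph{saturated} if \(L^1(S)\) is non-separable for every measurable \(S\) of positive measure. A space of measure zero counts as saturated.
\end{Def}

A subset of a Polish space is \emph{analytic} if it is empty or a continuous image of \(\N^\N\). We use the following known facts.

\begin{itemize}
\item[F.1] (Lyapunov's theorem, \cite[Theorem 4.1]{ks13}.) If \(T\) is saturated and \(f\) is an integrable function into a separable Banach space, then \(\{\int_Sf\,d\mu:S\in\mathcal T\}\) is convex.

\item[F.2] (Fatou's lemma, \cite[Theorem 3.5]{ks14}.) Let \(T\) be saturated, and let \(f_n\) be integrable selections of an integrably bounded, weakly compact valued correspondence into a Banach space. Then there is an integrable \(f\) such that \(f(t)\) is a weak subsequential limit of \((f_n(t))\) for almost every \(t\), and \(\int f\,d\mu\) is a weak subsequential limit of \((\int f_n\,d\mu)\).

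\item[F.3] (See \cite[\S41]{halmos}.) An atomless measure space \(S\) of finite positive measure admits a measure preserving map into any interval of the same measure. If \(L^1(S)\) is separable, the map can be chosen so that every measurable subset of \(S\) is, up to a null set, the preimage of a Borel set.

\item[F.4] (See \cite[Sections 14.A and 35.A]{kechris}.) The projection of a closed subset of a product of Polish spaces is analytic. Some analytic subset of \(2^\N\) is not Borel. There are analytic sets \(\Lambda_1,\Lambda_2\) covering \(2^\N\) such that no Borel set \(B\) satisfies both \(B\subset\Lambda_1\) and \(2^\N\setminus B\subset\Lambda_2\).
\end{itemize}

\section{The Model}

Throughout, \(E\) is an infinite dimensional separable Banach space, ordered by a closed convex cone \(E_+\) with \(E_+\cap(-E_+)=\{0\}\) and an interior point \(v\). Prices lie in
\[
\Delta=\{p\in E_+^*:p\cdot v=1\}.
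\]
This set is norm bounded. We give it the weak* topology, in which it is compact and metrizable. By the separation theorem, \(x\ge0\) if and only if \(p\cdot x\ge0\) for all \(p\in\Delta\). A price \(p\) is \emph{strictly positive} if \(p\cdot x>0\) for every \(x\in E_+\setminus\{0\}\). If \((q_n)\) is dense in \(\Delta\), then \(p_0=\sum_n2^{-n}q_n\) is strictly positive. We fix this price \(p_0\).

An economy \(\Ec\) on \((T,\mathcal T,\mu)\) gives agent \(t\) a consumption set \(X(t)\subset E_+\), a production set \(Y(t)\subset E\), a utility function \(U_t:X(t)\times\Delta\to\R\) and an endowment \(e(t)\in X(t)\), where \(e\) is integrable. The assumptions of \cite{jl}, with their numbering, are as follows.

\begin{itemize}
\item[A.1] \(X\) is integrably bounded and has non-empty, convex, weakly compact values.
\item[A.2] \(Y\) is integrably bounded and has non-empty, weakly compact values.
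\item[A.3] Each \(X(t)\) contains a point \(\eta(t)\) with \(e(t)-\eta(t)\in\operatorname{int}E_+\).
\item[A.4] (i) Each \(U_t\) is continuous for the product of the weak and weak* topologies. (ii) For all \(t\) and \(p\), a maximizer \(x\) of \(U_t(\cdot,p)\) on \(X(t)\) satisfies \(x\ge e(t)+y\) for all \(y\in Y(t)\), and any other \(x\in X(t)\) lies in the weak closure of \(\{x'\in X(t):U_t(x',p)>U_t(x,p)\}\).
\item[A.5] The function \((t,x,p)\mapsto U_t(x,p)\) is jointly measurable.
\item[A.6] The graph of \(X\) is measurable.
\item[A.7] The graph of \(Y\) is measurable.
\item[A.8] Each \(Y(t)\) contains \(0\).
\end{itemize}

We call \(\Ec\) \emph{admissible} if it satisfies A.1--A.8, and an \emph{exchange economy} if \(Y(t)=\{0\}\) for all \(t\). Agent \(t\) has income \(\iota(t,p)=p\cdot e(t)+\max p\cdot Y(t)\) and budget set \(B(t,p)=\{x\in X(t):p\cdot x\le\iota(t,p)\}\). A \emph{competitive equilibrium} consists of \(p\in\Delta\) and integrable selections \(f\) of \(X\) and \(g\) of \(Y\) such that
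\begin{enumerate}
\item \(p\cdot g(t)=\max p\cdot Y(t)\) for almost every \(t\),
\item \(f(t)\) maximizes \(U_t(\cdot,p)\) on \(B(t,p)\) for almost every \(t\),
\item \(\int(f-g-e)\,d\mu\le0\).
\end{enumerate}
We write \(W(\Ec)\) for the set of equilibrium prices. The Main Theorem of \cite{jl} states that \(W(\Ec)\neq\emptyset\) if \(\Ec\) is admissible and \(T\) is saturated.

Let \(\Ec\) be an economy on \((I,\lambda)\), whose points we regard as types, and let \(\sigma:T\to I\) be measure preserving. The \emph{representation} \(\Ec\circ\sigma\) is the economy on \(T\) in which agent \(t\) has the characteristics of type \(\sigma(t)\). All representations of \(\Ec\) have the same distribution of characteristics, and they are admissible if \(\Ec\) is.

\section{Results}

\begin{Mthm}
Let \((T,\mathcal T,\mu)\) be a complete probability space. As \(\Ec\) ranges over the admissible economies on \(T\), the set \(W(\Ec)\) ranges exactly over
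\begin{itemize}
\item[(a)] the non-empty compact subsets of \(\Delta\), if \(T\) is saturated;
\item[(b)] the compact subsets of \(\Delta\), including \(\emptyset\), if \(T\) has an atom and its atomless part is saturated;
\item[(c)] the analytic subsets of \(\Delta\), including \(\emptyset\), if the atomless part of \(T\) is not saturated.
\end{itemize}
Each of these sets is obtained from an exchange economy whose agents have a common endowment and a common norm compact consumption set.
\end{Mthm}

The examples for (c) come from a stronger statement, in which the distribution of characteristics is fixed in advance.

\begin{Rthm}
Let \(C\subset\Delta\) be non-empty and compact; \(C=\Delta\) is allowed. There is an admissible exchange economy \(\Ec_C\) on \(I\), with a common endowment and a common norm compact consumption set, that has the following properties.
\begin{itemize}
\item[(i)] Every representation satisfies \(W(\Ec_C\circ\sigma)\subset C\), with equality if its space of agents is saturated.
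\item[(ii)] If \(T\) is atomless and not saturated, then for every analytic \(A\subset C\) there is a measure preserving \(\sigma:T\to I\) with \(W(\Ec_C\circ\sigma)=A\).
\item[(iii)] For every analytic \(P\subset2^\N\times C\) there are measure preserving, at most two-to-one maps \(\sigma_\alpha:I\to I\), \(\alpha\in2^\N\), such that
\[
W(\Ec_C\circ\sigma_\alpha)=P_\alpha:=\{p:(\alpha,p)\in P\}
\]
and \(\lambda\{\sigma_{\alpha'}\ne\sigma_\alpha\}\to0\) as \(\alpha'\to\alpha\).
\end{itemize}
If every price in \(C\) is strictly positive, the utility functions of \(\Ec_C\) can be chosen independent of prices.
\end{Rthm}

Let \(X_0\) be the consumption set defined in \eqref{eq:X} below. Let \(\mathfrak E\) be the set of admissible exchange economies on \(I\) with consumption set \(X_0\), endowment \(2v\) and price independent utilities. We give \(\mathfrak E\) the topology of convergence in measure of the maps \(\tau\mapsto U_\tau\), using the supremum norm for functions on \(X_0\).

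\begin{cor}
The economies that have an equilibrium do not form a Borel subset of \(\mathfrak E\). There is also a compact subset of \(\mathfrak E\) on which \(W\) has non-empty values but no Borel selection.
\end{cor}

We prepare the proofs with four lemmas. The first produces consumers with prescribed demand.

The separable space \(\ker p_0\) has a sequence \((b_n)\) with dense linear span that admits continuous biorthogonal functionals \cite[Section 1.f]{lt}. Scale it so that \(\norm{b_n}\le8^{-n}\) and \(|p\cdot b_n|\le8^{-n}\) for all \(p\in\Delta\). For \(h\in\ell_2\) and \(p\in\Delta\), put
\[
Jh=\sum_nh_nb_n,\qquad \xi(p)=(p\cdot b_n)_n\in Q_8,\qquad N_ph=Jh-\ip{\xi(p)}{h}v .
\]
The maps \((m,h)\mapsto mv+Jh\) and \(N_p\) are injective. The map \(\xi\) is continuous and injective, and \(\xi(p_0)=0\). Hence \(d(p,q)=\norm{\xi(p)-\xi(q)}\) is a compatible metric on \(\Delta\), bounded by \(2/7\). For all \(p,q\in\Delta\),
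\begin{equation}\label{eq:value}
q\cdot N_ph=\ip{\xi(q)-\xi(p)}{h}.
\end{equation}
All our consumers have the endowment \(2v\) and the consumption set
\begin{equation}\label{eq:X}
X_0=\{2v+mv+Jh: h\in Q_2,\ -1\le m\le6-3\norm h\}.
\end{equation}
This set is convex and norm compact. It lies in \(E_+\), because \(2+m+\ip{\xi(p)}{h}>0\) for every \(p\in\Delta\). It contains \(2v\) and \(v\), so A.3 holds. We identify its points with their coordinates \((m,h)\); by compactness this identification is a homeomorphism. The budget constraint is \(m+\ip{\xi(p)}{h}\le0\).

\begin{Def}
A \emph{trade rule} on \(T\) is a non-empty valued correspondence \(Z\) from \(T\times\Delta\) to a fixed positive multiple of \(Q_2\), such that \(Z\) has a measurable graph and each \(Z(t,\cdot)\) has a compact graph. It is \emph{radial} if there is a measurable \(a:T\to\ell_2\) with \(\norm{a(t)}=1\) such that every element of \(Z(t,p)\) is a strictly positive multiple of \(a(t)-\xi(p)\).
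\end{Def}

\begin{lma}\label{l:rule}
For every trade rule \(Z\) there is an admissible exchange economy \(\Ec_Z\), with consumption set \(X_0\) and endowment \(2v\), such that \(p\in W(\Ec_Z)\) if and only if
\begin{equation}\label{eq:crit}
N_p\int z\,d\mu\le0\quad\text{for some measurable selection \(z\) of \(Z(\cdot,p)\).}
\end{equation}
When \(T=I\), the same holds for each representation \(\Ec_Z\circ\sigma\), with \(Z(\sigma(\cdot),p)\) in place of \(Z(\cdot,p)\). If \(Z\) is radial, the utilities can be chosen independent of prices.
\end{lma}

\begin{proof}
Condition \eqref{eq:crit} is unchanged if \(Z\) is multiplied by a positive constant, so we may assume that its values lie in \(Q_2\). It suffices to find utilities satisfying A.4 and A.5 for which the demand set of \(t\) at \(p\) is \(2v+N_pZ(t,p)\). In coordinates, this is the subset
\[
\Gamma_t(p)=\{(-\ip{\xi(p)}{z},z):z\in Z(t,p)\}
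\]
of \(X_0\). For a general rule, put
\[
U_t(m,h,p)=m+\ip{\xi(p)}{h}-\min\{d(p,q)+\norm{h-z}:q\in\Delta,\ z\in Z(t,q)\}.
\]
On the budget set we have \(U_t\le0\), with equality exactly on \(\Gamma_t(p)\).

For a radial rule, fix \(t\) and write \(a=a(t)\). The set \(\Gamma=\bigcup_q\Gamma_t(q)\) is compact, and \(\delta=\min\{\norm h:(m,h)\in\Gamma\}\) is positive. Using the norm \(|m|+\norm h\) for distances, put
\[
V(m,h)=m+\ip ah-\tfrac14\operatorname{dist}((m,h),\Gamma),\qquad
U_t(m,h)=\frac{V(m,h)}{\max\{\norm h,\delta\}}.
\]
Then \(U_t=\norm{a-\xi(q)}\) on \(\Gamma_t(q)\). If \((m,h)\) is affordable at \(p\), then
\[
V(m,h)\le m+\ip ah\le\ip{a-\xi(p)}{h}\le\norm{a-\xi(p)}\max\{\norm h,\delta\}.
\]
So every point of \(\Gamma_t(p)\) is optimal. Conversely, an optimal point gives equality throughout. By the first equality it lies in some \(\Gamma_t(q)\), and therefore \(\norm{a-\xi(q)}=\norm{a-\xi(p)}\). By the last equality, \(h\) is a positive multiple of \(a-\xi(p)\), as well as of \(a-\xi(q)\). These two vectors thus have the same length and direction, so \(q=p\).

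Both utilities are continuous, and the weak and norm topologies agree on \(X_0\). This gives A.4(i). For fixed \((m,h,p)\), the set of \(t\) for which one of the minima or the distance above is less than a given number is the projection of a measurable subset of the graph of \(Z\). It is measurable by the projection theorem \cite[Theorem III.23]{cv}. So \(U\) is a Carath\'eodory function, and A.5 holds.

We now check A.4(ii). If \(m<6-3\norm h\), a small increase in \(m\) raises either utility. If \(m=6-3\norm h\) and \(h\ne0\), move to \((m+3s\norm h,(1-s)h)\in X_0\) with \(s>0\) small. The first utility rises by at least \(s\norm h(3-1-1)>0\), and so does \(V\). At the starting point \(m\ge3\), so
\[
V\ge m-1-\tfrac14(m+3)>0 .
\]
Since the denominator does not increase, the second utility rises too. Thus every point other than \((6,0)\) is a limit of better points. By compactness \((6,0)\) is the unique maximizer, and it is the bundle \(8v\ge2v\).
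\end{proof}

Next we set up the market clearing conditions. Partition \([0,\frac12)\) into half-open intervals \(I_j\) of length \(2^{-j-1}\), \(j\in\N\), called \emph{sectors}. Partition each \(I_j\) into half-open intervals of positive length, called \emph{blocks}, indexed as
\[
R_{j,u}\quad(u\in\N^{<\N}),\qquad G_{j,u}\quad(u\in\N^{<\N},\ u\ne\emptyset).
\]
We call \(R_{j,\emptyset}\) a \emph{root}. For a block \(K\), let \(\rho_K:K\to I\) be the increasing affine bijection. Given a measure preserving \(\sigma:T\to I\) and a bounded measurable function \(\theta\), write
\[
\theta[K,i]=\frac1{\lambda(K)}\int_{\sigma^{-1}(K)}\theta\cdot(\omega_i\circ\rho_K\circ\sigma)\,d\mu\qquad(i\ge0).
\]
The \emph{equations of sector \(j\)} are
\begin{equation}\label{eq:sys}
\begin{aligned}
\theta[R_{j,\emptyset},0]&=0,\\
\theta[R_{j,u},0]&=\theta[G_{j,u},0]&&(u\neq\emptyset),\\
\theta[G_{j,u},i]&=0&&(u\ne\emptyset,\ i\ge1),\\
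\theta[R_{j,u},i]&=\theta[G_{j,ui},0]&&(\text{all }u,\ i\ge1).
\end{aligned}
\end{equation}
Each equation can be written as \(\int\theta\cdot(\varphi\circ\sigma)\,d\mu=0\), where \(\varphi:I\to[-1,1]\) is a Borel function that does not depend on \(\sigma\) and is non-zero exactly on the blocks named in the equation. List these functions, for all sectors, in a sequence \((\varphi_n)\) in which each occurs infinitely often. Put
\[
w(\tau)=(4^{-n}\varphi_n(\tau))_n\in Q_4 .
\]
For \(\tau<\frac12\), the numbers \(4^nw_n(\tau)\) do not tend to zero, so \(w(\tau)\) is not a scalar multiple of any \(\xi(p)\). The repetitions also show that, for \(h=\int\theta\cdot(w\circ\sigma)\,d\mu\),
\begin{equation}\label{eq:decay}
h=0\iff 4^nh_n\to0\iff\theta\text{ satisfies \eqref{eq:sys} for every }j.
\end{equation}

Let \((F_i)_{i\in\N}\) list the closed balls of \(\Delta\) with positive rational radii and centers in a countable dense set, each ball occurring infinitely often. For a non-empty closed \(D\subset\Delta\), define the options of a type \(\tau<\frac12\) by
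\[
M_D(\tau,p)=
\begin{cases}
\{-\frac12,\frac12\}&\tau\in R_{j,\emptyset},\ p\in D,\\[2pt]
\{s\in\{-\frac12,\frac12\}: s\sin(\tau/d(p,D))\ge0\}&\tau\in R_{j,\emptyset},\ p\notin D,\\[2pt]
\{0,1\}&\tau\in R_{j,u},\ u\ne\emptyset,\ p\in D,\\[2pt]
\{0,1\}&\tau\in G_{j,ui},\ p\in D\cap F_i,\\[2pt]
\{0\}&\text{otherwise.}
\end{cases}
\]
The graph of \(M_D\) is Borel, and each \(M_D(\tau,\cdot)\) has a compact graph. Let \(\bar\theta_D(\tau,p)=\frac12\operatorname{sgn}\sin(\tau/d(p,D))\) if \(\tau\) lies in a root and \(p\notin D\), and let \(\bar\theta_D(\tau,p)=0\) otherwise. For \(p\notin D\) we have \(M_D(\tau,p)=\{\bar\theta_D(\tau,p)\}\) for all but finitely many \(\tau\).

\begin{lma}\label{l:cont}
If \(\psi\) is an integrable function from \([0,\frac12)\) to \(\R\) or \(\ell_2\), then \(p\mapsto\int\bar\theta_D(\tau,p)\psi(\tau)\,d\tau\) is continuous on \(\Delta\) and vanishes on \(D\).
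\end{lma}

\begin{proof}
It vanishes on \(D\) by definition, and it is continuous off \(D\) by dominated convergence. We may assume that \(\psi\) is zero outside the roots. Continuity at points of \(D\) then follows from \(\int\operatorname{sgn}\sin(r\tau)\psi(\tau)\,d\tau\to0\) as \(r\to\infty\). This limit holds for step functions, and hence for all integrable functions by approximation.
\end{proof}

\begin{Def}
A measure preserving \(\sigma:T\to I\) is \emph{rigid} on a block \(K\) if every measurable subset of \(\sigma^{-1}(K)\) is, up to a null set, the preimage of a Borel set. It is \emph{split} on \(K\) if some measurable \(S_K\subset\sigma^{-1}(K)\) satisfies \(\mu(S_K\cap\sigma^{-1}(B))=\lambda(B)/2\) for all Borel \(B\subset K\).
\end{Def}

The identity of \(I\) is rigid on every block. The \emph{doubling map} of \(K\) is \(\tau\mapsto\rho_K^{-1}(2\rho_K(\tau)\bmod1)\). Any measure preserving map into \(K\) becomes split when followed by the doubling map: take for \(S_K\) the original preimage of the left half of \(K\).

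Given \(\sigma\), \(D\) and \(p\in D\), we say that sector \(j\) \emph{clears} if some measurable selection \(\theta\) of \(M_D(\sigma(\cdot),p)\) on \(\sigma^{-1}(I_j)\) satisfies \eqref{eq:sys}. For \(\Sigma\subset\N^{<\N}\), let \(A(\Sigma)\) be the set of \(p\in\Delta\) for which there is an infinite sequence \((i_k)\) with
\begin{equation}\label{eq:branch}
(i_1,\dots,i_k)\in\Sigma\quad\text{and}\quad p\in F_{i_k}\qquad\text{for every }k\in\N.
\end{equation}
The next lemma is the core of the construction.

\begin{lma}\label{l:tree}
Let \(p\in D\) and \(j\in\N\).
\begin{itemize}
\item[(a)] If \(\sigma\) is split on \(R_{j,\emptyset}\), then sector \(j\) clears.
\item[(b)] Suppose that \(\sigma\) is rigid on every \(R_{j,u}\), split on \(G_{j,u}\) for \(u\in\Sigma\), and rigid on \(G_{j,u}\) for \(u\notin\Sigma\). Then sector \(j\) clears if and only if \(p\in A(\Sigma)\).
\end{itemize}
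\end{lma}

\begin{proof}
We drop the index \(j\), and say ``over \(K\)'' for ``on \(\sigma^{-1}(K)\)''.

(a) Let \(\theta=1_{S_{R_\emptyset}}-\frac12\) over \(R_\emptyset\), and \(\theta=0\) elsewhere. Every \(\theta[K,i]\) is zero.

(b) Suppose that \((i_k)\) satisfies \eqref{eq:branch}. Over \(R_\emptyset\), let \(\theta=\frac12\omega_{i_1}\circ\rho_{R_\emptyset}\circ\sigma\). For each \(u=(i_1,\dots,i_k)\) with \(k\ge1\), let
\[
\theta=\tfrac12(1+\omega_{i_{k+1}}\circ\rho_{R_u}\circ\sigma)\ \text{ over }R_u,\qquad
\theta=1_{S_{G_u}}\ \text{ over }G_u .
\]
Let \(\theta=0\) elsewhere. This is a selection of \(M_D(\sigma(\cdot),p)\). Its non-zero coefficients are \(\theta[R_\emptyset,i_1]\) and, for \(u\) as above, \(\theta[G_u,0]\), \(\theta[R_u,0]\) and \(\theta[R_u,i_{k+1}]\). All of them equal \(\frac12\), so \eqref{eq:sys} holds.

Conversely, let a selection \(\theta\) satisfy \eqref{eq:sys}. If \(\sigma\) is rigid on \(K\), then \(\theta=\psi\circ\rho_K\circ\sigma\) almost everywhere over \(K\), where \(\psi\) is a Borel function with values among the options of \(K\). The numbers \(\theta[K,i]\) are the Walsh coefficients of \(\psi\). Hence:
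\begin{itemize}
\item[(\(*\))] if \(\sigma\) is rigid on \(K\) and \(\theta[K,i]=0\) for all \(i\ge1\), then \(\theta[K,0]\) is one of the options of \(K\).
\end{itemize}
For \(u\ne\emptyset\), put \(\nu_u=\theta[G_u,0]\ge0\). Over each block the values of \(\theta\) lie in an interval of length one, and for \(i\geq 1\) the function \(\omega_i\) has mean zero and modulus one. The last equation in \eqref{eq:sys} therefore gives \(\nu_u\le\frac12\).

Suppose that \(\nu_u>0\) and that \(u\) ends in \(i\). Then \(1\) is an option of \(G_u\), so \(p\in F_i\). Also \(\nu_u\notin\{0,1\}\), so the third equation and (\(*\)) show that \(\sigma\) is not rigid on \(G_u\). Thus \(u\in\Sigma\).

Now let \(u=\emptyset\), or let \(\nu_u>0\). By the first two equations, \(\theta[R_u,0]\) lies strictly between the two options of \(R_u\). By (\(*\)) there is \(i\ge1\) with \(\theta[R_u,i]\ne0\), and the last equation gives \(\nu_{ui}>0\). Starting from \(\emptyset\) and repeating this step, we obtain a sequence that satisfies \eqref{eq:branch}.
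\end{proof}

The last lemma is a form of the Souslin representation of analytic sets.

\begin{lma}\label{l:code}
For every analytic \(P\subset2^\N\times\Delta\) there are sets \(\Sigma_\alpha\subset\N^{<\N}\) with \(A(\Sigma_\alpha)=P_\alpha\), such that membership of a sequence of length \(k\) in \(\Sigma_\alpha\) depends only on \(\alpha|k\). In particular, every analytic subset of \(\Delta\) has the form \(A(\Sigma)\).
\end{lma}

\begin{proof}
If \(P\) is empty, take \(\Sigma_\alpha\) empty. Otherwise \(P\) is the image of a continuous map \((\Phi,\Psi):\N^\N\to2^\N\times\Delta\). For \(u\in\N^k\), \(k\ge1\), let \([u]\) be the set of infinite sequences extending \(u\). Choose distinct integers \(i(u)\) such that
\[
\Psi([u])\subset F_{i(u)},\qquad\operatorname{diam}F_{i(u)}\le2\operatorname{diam}\Psi([u])+1/k .
\]
Let \(\Sigma_\alpha\) consist of the sequences \((i(u|1),\dots,i(u|k))\), \(u\in\N^k\), for which some point of \(\Phi([u])\) begins with \(\alpha|k\). Since the \(i(u)\) are distinct, an infinite sequence whose non-empty initial segments lie in \(\Sigma_\alpha\) has the form \((i(s|k))_k\) with \(s\in\N^\N\). By continuity of \(\Phi\), the \(s\) that occur are exactly those with \(\Phi(s)=\alpha\). By continuity of \(\Psi\), we have \(\bigcap_kF_{i(s|k)}=\{\Psi(s)\}\). Hence \(A(\Sigma_\alpha)=P_\alpha\). For the last statement, take \(P=2^\N\times A\).
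\end{proof}

\section{Proof of the Representation Theorem}

Fix \(p_*\in C\) and put \(\gamma(p)=d(p,C)(\xi(p_*)-\xi(p))\). This function is continuous, takes values in \(Q_8\) and vanishes on \(C\). For \(p\notin C\), \eqref{eq:value} gives \(p_*\cdot N_p\gamma(p)=d(p,C)\,d(p,p_*)^2>0\). Hence
\begin{equation}\label{eq:guard}
N_p\gamma(p)\le0\iff p\in C.
\end{equation}
We shall take \(\Ec_C=\Ec_Z\) for a trade rule \(Z\) on \(I\) such that every representation has the following property.
\begin{itemize}
\item[(\(\dagger\))] No price outside \(C\) is an equilibrium price. For each \(p\in C\) there are a closed set \(D\ni p\) and an infinite set of sectors such that \(p\) is an equilibrium price if and only if all these sectors clear.
\end{itemize}
In Steps 1 and 2, \(h\) denotes the integral of a measurable selection of \(Z(\sigma(\cdot),p)\).

\step{1} We construct a rule with property (\(\dagger\)) for an arbitrary \(C\).

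Since goods can be disposed of freely, a non-zero excess demand need not prevent an equilibrium. We therefore keep the excess demand in \(\ker p_0\) when \(p\in C\). For \(z\in\ell_2\), put
\[
L_pz=\norm{\xi(p)}^2z-\ip{\xi(p)}{z}\xi(p).
\]
The operator \(L_p\) maps \(Q_4\) into \(Q_4\), and its range is orthogonal to \(\xi(p)\). Its kernel is \(\R\xi(p)\) if \(p\ne p_0\), while \(L_{p_0}=0\). The even sectors will deal with the price \(p_0\).

Let \(I_{\rm odd}\) and \(I_{\rm even}\) be the unions of the odd and of the even sectors. Let \(\chi=1\) if \(p_0\in C\) and \(\chi=0\) otherwise. Define
\[
\zeta(p)=L_p\int_{I_{\rm odd}}\bar\theta_C(\tau,p)w(\tau)\,d\tau
+\chi\int_{I_{\rm even}}\bar\theta_{\{p_0\}}(\tau,p)w(\tau)\,d\tau
\]
and
\[
Z(\tau,p)=
\begin{cases}
M_C(\tau,p)\,L_pw(\tau)&\tau\in I_{\rm odd},\\
\chi\,M_{\{p_0\}}(\tau,p)\,w(\tau)&\tau\in I_{\rm even},\\
\{2\gamma(p)-2\zeta(p)\}&\tau\in[\frac12,1).
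\end{cases}
\]
The function \(\zeta\) takes values in \(Q_4\) and is continuous by Lemma \ref{l:cont}. So \(Z\) is a trade rule.

If \(p\notin C\), then \(\chi=0\) or \(p\ne p_0\). Almost every agent has a single option, and \(h=\gamma(p)\). By \eqref{eq:guard}, \(p\) is not an equilibrium price.

If \(p\in C\setminus\{p_0\}\), the contribution of the even sectors cancels that of \([\frac12,1)\). The possible aggregates are
\[
h=L_p\int\theta\cdot(w\circ\sigma)\,d\mu,
\]
where \(\theta\) is a measurable selection of \(M_C(\sigma(\cdot),p)\) on \(\sigma^{-1}(I_{\rm odd})\) and is zero elsewhere. Here an agent's trade determines \(\theta\) measurably, because \(L_pw(\tau)\ne0\).

If \(p=p_0\in C\), only the even sectors contribute. The possible aggregates are \(h=\int\theta\cdot(w\circ\sigma)\,d\mu\), where \(\theta\) is a measurable selection of \(M_{\{p_0\}}(\sigma(\cdot),p_0)\) on \(\sigma^{-1}(I_{\rm even})\) and is zero elsewhere.

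In the last two cases \(\ip{\xi(p)}{h}=0\), so \(N_ph=Jh\in\ker p_0\). As \(p_0\) is strictly positive, \(N_ph\le0\) if and only if \(h=0\). Since \(4^n\xi_n(p)\to0\), \eqref{eq:decay} shows that \(h=0\) if and only if \(\theta\) satisfies all the equations. The equations of a sector on which \(\theta\) is zero hold trivially. So (\(\dagger\)) holds, with \(D=C\) and the odd sectors if \(p\ne p_0\), and with \(D=\{p_0\}\) and the even sectors if \(p=p_0\).

\step{2} We construct a radial rule with property (\(\dagger\)) when every price in \(C\) is strictly positive.

For \(\tau<\frac12\), put
\[
Z(\tau,p)=(1+M_C(\tau,p))\bigl(w(\tau)-\norm{w(\tau)}\xi(p)\bigr).
\]
This is radial with \(a(\tau)=w(\tau)/\norm{w(\tau)}\). In this step let
\begin{align*}
\zeta(p)&=\int_0^{1/2}(1+\bar\theta_C(\tau,p))\bigl(w(\tau)-\norm{w(\tau)}\xi(p)\bigr)d\tau,\\
\beta(p)&=\gamma(p)-\zeta(p)+4\xi(p).
\end{align*}
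Both functions are continuous by Lemma \ref{l:cont}. We have \(|\zeta_n(p)|\le\frac32\,4^{-n}\), and hence \(|\beta_n(p)|\le\frac32\,4^{-n}+5\cdot8^{-n}\le4\cdot4^{-n}\).

Partition \([\frac12,1)\) into intervals \(I_n^+\) and \(I_n^-\) of length \(2^{-n-2}\), \(n\in\N\). Give the types in \(I_n^\pm\) the single trade
\[
c_n^\pm(p)(\pm\epsilon_n-\xi(p)),\qquad
c_n^\pm(p)=2^{n+1}\bigl(12\cdot4^{-n}\pm\beta_n(p)\bigr).
\]
Note that \(16\cdot2^{-n}\le c_n^\pm(p)\le32\cdot2^{-n}\). The integral of these trades is
\[
\sum_n\bigl(\beta_n(p)\epsilon_n-12\cdot4^{-n}\xi(p)\bigr)=\beta(p)-4\xi(p)=\gamma(p)-\zeta(p).
\]
We make one modification: when \(p\in C\), a type in \(I_1^\pm\) may add any number in \([-1,1]\) to the coefficient \(c_1^\pm(p)\). All coefficients remain positive, all trades lie in \(68Q_2\), and the graphs are compact because \(C\) is closed. Thus \(Z\) is a radial trade rule.

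If \(p\notin C\), then again \(h=\gamma(p)\), and \(p\) is not an equilibrium price. If \(p\in C\), the possible aggregates are
\[
h=\int\theta\cdot(w\circ\sigma)\,d\mu-r\,\xi(p)
+\frac{s_+}8(\epsilon_1-\xi(p))+\frac{s_-}8(-\epsilon_1-\xi(p)).
\]
Here \(\theta\) is a measurable selection of \(M_C(\sigma(\cdot),p)\) on \(\sigma^{-1}([0,\frac12))\), the numbers \(s_\pm\in[-1,1]\) are arbitrary, and \(r=\int\theta\norm{w\circ\sigma}d\mu\). Note that \(|r|\le1/(2\sqrt{15})<\frac14\).

Since \(p\cdot N_ph=0\) and \(p\) is strictly positive, \(N_ph\le0\) if and only if \(h=0\). If \(h=0\), then \(\int\theta\cdot(w\circ\sigma)\,d\mu\) lies in the span of \(\epsilon_1\) and \(\xi(p)\), and all sectors clear by \eqref{eq:decay}. Conversely, if all sectors clear, choose \(\theta\) accordingly and let \(s_+=s_-=-4r\). Then \(h=0\). So (\(\dagger\)) holds with \(D=C\) and the set of all sectors. By Lemma \ref{l:rule}, the utilities can be chosen independent of prices.

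\step{3} We derive (i)--(iii) from (\(\dagger\)).

(i) The inclusion is part of (\(\dagger\)). Let \(T\) be saturated and let \(K\) be a block. Apply F.1 on \(\sigma^{-1}(K)\) to the square summable sequence of functions \((2^{-i}\omega_i\circ\rho_K\circ\sigma)_{i\ge0}\). We obtain a set \(S_K\) carrying half of its integral. The measure \(B\mapsto\mu(S_K\cap\sigma^{-1}(B))\) has a bounded density on \(K\) with the same Walsh coefficients as the constant \(\frac12\). So \(\sigma\) is split on every block. By Lemma \ref{l:tree}(a), all sectors clear, and \(W(\Ec_C\circ\sigma)=C\).

(ii) By Lemma \ref{l:code}, write \(A=A(\Sigma)\). Choose \(S\subset T\) of positive measure with \(L^1(S)\) separable, and \(j_0\) with \(2^{-j_0}\le\mu(S)\). The sectors with \(j\ge j_0\) have total length \(2^{-j_0}\). As \(T\) is atomless, we can partition it into sets \(T_K\) with \(\mu(T_K)=\lambda(K)\), where \(K\) runs over the blocks and \([\frac12,1)\), so that \(T_K\subset S\) for the blocks of these sectors.

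By F.3 there are measure preserving maps \(T_K\to K\), which we choose rigid in the sectors with \(j\ge j_0\). Follow the map by the doubling map of \(K\) if \(K=R_{j,\emptyset}\) with \(j<j_0\), or if \(K=G_{j,u}\) with \(j\ge j_0\) and \(u\in\Sigma\). Together these maps define \(\sigma\). Let \(p\in C\). By Lemma \ref{l:tree}, the sectors with \(j<j_0\) clear, and each other sector clears if and only if \(p\in A\). Since the set of sectors in (\(\dagger\)) is infinite, \(W(\Ec_C\circ\sigma)=A\).

(iii) Take \(\Sigma_\alpha\) from Lemma \ref{l:code}. Let \(\sigma_\alpha\) be the doubling map on each \(G_{j,u}\) with \(u\in\Sigma_\alpha\), and the identity elsewhere. It is measure preserving and at most two-to-one. By Lemma \ref{l:tree}(b) and (\(\dagger\)), we have \(W(\Ec_C\circ\sigma_\alpha)=P_\alpha\). If \(\alpha'|k=\alpha|k\), the two maps differ only on blocks \(G_{j,u}\) with \(u\) of length greater than \(k\). The total measure of these blocks tends to zero as \(k\to\infty\). \qed

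\begin{proof}[Proof of the Corollary]
Let \(C=\{p_0,p_1\}\), where \(p_1=(p_0+q)/2\) for some \(q\in\Delta\setminus\{p_0\}\). Both prices are strictly positive, so we can take \(\Ec_C\in\mathfrak E\). For each analytic \(P\subset 2^\N\times C\), the map \(\alpha\mapsto\Ec_C\circ\sigma_\alpha\) in (iii) is continuous from \(2^\N\) to \(\mathfrak E\).

First take \(P=\Lambda\times\{p_0\}\), where \(\Lambda\) is analytic and not Borel. The set of economies with an equilibrium has preimage \(\Lambda\), so it is not Borel. Next take \(P=(\Lambda_1\times\{p_0\})\cup(\Lambda_2\times\{p_1\})\), with \(\Lambda_1,\Lambda_2\) as in F.4. The image of \(2^\N\) is compact, and each of its members has an equilibrium. If \(W\) had a Borel selection on this image, the set of \(\alpha\) at which it selects \(p_0\) would contradict F.4.
\end{proof}

\section{Proof of the Main Theorem}

In Steps 1--3, \(\Ec\) is an arbitrary admissible economy on \(T\). Following \cite{pod97}, we replace the demand set by
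\[
H(t,p)=\{x\in X(t):U_t(x,p)\ge U_t(x',p)\text{ for all }x'\in B(t,p)\}.
\]
A \emph{\(p\)-plan} on \(S\in\mathcal T\) is a pair \((f,g)\) of integrable selections of \(H(\cdot,p)\) and \(Y\) on \(S\).

\step{1} We prove two properties of \(H\).

First, \(p\in W(\Ec)\) if and only if some \(p\)-plan on \(T\) satisfies \(\int(f-g-e)\,d\mu\le0\). Necessity is clear. For sufficiency, note that \(p\cdot x\ge\iota(t,p)\) for every \(x\in H(t,p)\). Indeed, by A.4(ii), either \(x\ge e(t)+y\) for all \(y\in Y(t)\), or \(x\) is in the weak closure of a set of unaffordable bundles. A \(p\)-plan therefore satisfies
\[
p\cdot f(t)\ge\iota(t,p)\ge p\cdot e(t)+p\cdot g(t)\quad\text{for almost every }t.
\]
If the plan is feasible, both inequalities are equalities almost everywhere. Then \((p,f,g)\) is an equilibrium.

Second,
\begin{equation}\label{eq:closed}
p_n\to p,\quad x_n\to x\text{ weakly},\quad x_n\in H(t,p_n)\quad\Longrightarrow\quad x\in H(t,p).
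\end{equation}
To see this, note that \(\iota(t,\cdot)\) is a supremum of continuous functions, hence lower semicontinuous. If \(x'\in X(t)\) and \(p\cdot x'<\iota(t,p)\), then \(x'\in B(t,p_n)\) for large \(n\), and A.4(i) gives \(U_t(x,p)\ge U_t(x',p)\). An arbitrary \(x'\in B(t,p)\) is the limit of the bundles \((1-s)x'+s\eta(t)\) as \(s\downarrow0\). They lie in \(X(t)\) by A.1 and cost less than \(\iota(t,p)\) by A.3 and A.8. So the inequality holds for \(x'\) as well.

\step{2} We show that \(W(\Ec)\) is compact in cases (a) and (b).

Let \(S\) be saturated or a countable union of atoms. We claim:
\begin{itemize}
\item[(\(\ddagger\))] if \(p_n\to p\) and \((f_n,g_n)\) is a \(p_n\)-plan on \(S\), then there is a \(p\)-plan \((f,g)\) on \(S\) such that \(\int_S(f-g)\,d\mu\) is a weak subsequential limit of \(\int_S(f_n-g_n)\,d\mu\).
\end{itemize}
If \(S\) is saturated, apply F.2 in \(E\times E\) to the selections \((f_n,g_n)\) of \(X\times Y\). The resulting pair is a \(p\)-plan, by \eqref{eq:closed} and because \(Y(t)\) is weakly closed. If \(S\) is a countable union of atoms, each \((f_n,g_n)\) is almost everywhere constant on each atom. By weak sequential compactness and a diagonal argument, a subsequence converges weakly on every atom. The limit is a \(p\)-plan for the same reasons, and the integrals converge weakly by dominated convergence.

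In cases (a) and (b), \(T\) is the disjoint union of a saturated set and a countable union of atoms. Let \(p_n\in W(\Ec)\) converge to \(p\), and apply (\(\ddagger\)) to the two parts in turn. Since \(E_+\) is weakly closed, we obtain a feasible \(p\)-plan on \(T\). By Step 1, \(p\in W(\Ec)\). In case (a), \(W(\Ec)\) is also non-empty by the theorem of \cite{jl}.

\step{3} We show that \(W(\Ec)\) is always analytic.

Take a maximal disjoint family of sets of positive measure with separable \(L^1\). It is countable. If \(T_0\) is its union, then \(L^1(T_0)\) is separable and \(T_1=T\setminus T_0\) is saturated. By (\(\ddagger\)), the set
\[
\mathcal R=\Bigl\{\Bigl(p,\int_{T_1}(f-g)\,d\mu\Bigr):p\in\Delta,\ (f,g)\text{ is a \(p\)-plan on }T_1\Bigr\}
\]
is closed in \(\Delta\times E\), where \(E\) has its norm topology. In the Polish space \(\Delta\times L^1(T_0,E\times E)\times E\), consider the points \((p,(f,g),z)\) such that
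\[
(f,g)\text{ is a \(p\)-plan on }T_0,\quad (p,z)\in\mathcal R,\quad
z+\int_{T_0}(f-g)\,d\mu\le\int_Te\,d\mu .
\]
The last two conditions are closed. So is the first, by \eqref{eq:closed}, because a convergent sequence in \(L^1\) has an almost everywhere convergent subsequence. By Step 1, the projection of this closed set to \(\Delta\) is \(W(\Ec)\). Hence \(W(\Ec)\) is analytic.

\step{4} We show that all the listed sets occur. Each example is given by a trade rule and Lemma \ref{l:rule}.

Let \(C\) be non-empty and compact. On any \(T\), the rule \(Z(t,p)=\{\gamma(p)\}\) has equilibrium price set \(C\), by \eqref{eq:guard}. This completes (a).

For (b), it remains to obtain the empty set. Let \(S\) be an atom. Put \(Z(t,p)=\{0\}\) for \(t\notin S\), and
\[
Z(t,p)=\{-\xi(p)+s\epsilon_1:s\in\{-1,1\},\ s\,\xi_1(p)\le0\}\qquad(t\in S).
\]
A measurable selection is almost everywhere equal to a constant \(z\) on \(S\). If \(p\ne p_0\), then \eqref{eq:value} gives \(p_0\cdot N_pz=\norm{\xi(p)}^2+|\xi_1(p)|>0\). If \(p=p_0\), then \(N_pz=\pm b_1\) is a non-zero element of \(\ker p_0\). In neither case is \(N_pz\le0\), so there is no equilibrium.

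For (c), let \(A\subset\Delta\) be analytic. Normalize \(\mu\) on the atomless part of \(T\), and apply part (ii) of the Representation Theorem there with \(C=\Delta\). Use the resulting rule \(Z(\sigma(t),p)\) on the atomless part, and the rule \(\{0\}\) on the atoms. The aggregates in \eqref{eq:crit} change only by a positive factor, so the equilibrium price set is \(A\). \qed

\section{Concluding Remarks}

\noindent\textbf{Remark 1 } Every equilibrium of \(\Ec_C\circ\sigma\) clears markets exactly, since \(h=0\) in Steps 1 and 2 of Section 5. The Representation Theorem therefore also holds without free disposal. Our examples have norm compact consumption sets and no production, so saturation cannot be weakened even in the Auxiliary Theorem of \cite{jl}, which assumes norm compactness.

\vspace{2mm}
\noindent\textbf{Remark 2 } Approximate market clearing does not distinguish the representations of \(\Ec_C\). Let \(p\in C\). Put \(\theta=\frac12\omega_i\circ\rho_K\circ\sigma\) over each root \(K\) of the sectors in (\(\dagger\)), and \(\theta=0\) elsewhere. As \(i\to\infty\), each coordinate of \(\int\theta\cdot(w\circ\sigma)\,d\mu\) is eventually zero, so this element of \(Q_4\) tends to zero in norm. With \(s_\pm=-4r\) in Step 2, we get \(h\to0\) in both constructions. Thus, in every representation and at every price in \(C\), optimal choices can bring excess demand arbitrarily close to zero, even if there is no equilibrium.

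\vspace{2mm}
\noindent\textbf{Remark 3 } We use price dependent preferences for the Representation Theorem only when \(C\) contains a price that is not strictly positive. We do not know whether they are needed in that case. Like \cite{jl}, we work with compact consumption sets and do not impose monotonicity. We make no claim about economies with monotone preferences on the whole positive cone.

\end{document}
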